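\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\e}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\GF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\agr}{\mathsf{agr}}
\newcommand{\capa}{\mathsf{cap}}
\newcommand{\near}{\mathsf{near}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\kmed}{\textsc{$k$-Median}\xspace}
\newcommand{\matmed}{\textsc{Matroid Median}\xspace}
\newcommand{\matmeans}{\textsc{Matroid Means}\xspace}

\title{Tight Oracle Lower Bounds for\\ FPT Approximation of Matroid Median}
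\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \matmed when the metric is explicit, the matroid is given by an independence oracle, and computation is free. For each fixed $\e>0$, we show that a $(1+2/e-\e)$-approximation on $n$ points with rank at most $k$ needs $n^{\Omega(k)}$ queries, once $k$ is large and $n$ is large in terms of $k$. This matches the known $(1+2/e+\e)$-approximation in FPT time, and uses no complexity assumption. For unrestricted rank, the bound becomes $2^{n^{\Omega(1)}}$ for infinitely many $n$. The same bounds hold for the factor $1+8/e$ with squared distances, and for the factor $1-1/e$ when maximizing an explicit coverage function over a matroid.
\end{abstract}

\section{Introduction}

Does the hardness of \matmed depend on unproven conjectures? In this problem we have an $n$-point metric space with clients and facilities, and a matroid of rank at most $k$ on the facilities. We must open an independent set of facilities, and each client pays its distance to the nearest open one. Uniform matroids give \kmed. A general matroid has no short description, so algorithms access it through an independence oracle.

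Cohen-Addad, Gupta, Kumar, Lee and Li~\cite{CGKLL} showed that, assuming Gap-ETH, the best factor for \kmed in time $f(k)n^{O(1)}$ is $1+2/e$. Their lower bound on the time needed to do better was $n^{k^{\Omega(1)}}$, and Manurangsi~\cite{Man} raised it to $n^{\Omega(k)}$ under the same hypothesis. They also asked for the right factor for \matmed. Recently Inamdar~\cite[Corollary~7.8]{Ina} gave a randomized $(1+2/e+\e)$-approximation for it in FPT time, in the oracle model.

The matching lower bound is inherited from \kmed, so it makes no use of the matroid, and it disappears if $\mathrm{P}=\mathrm{NP}$. The unconditional bounds for submodular maximization~\cite{NW} do not apply either. They hide the objective function, whereas here $n^2$ distances describe the objective completely. This leaves room for an algorithm that works out all the cheap solutions in advance and then finds a feasible one with a few queries.

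\medskip\noindent\textbf{Our Results.}
We rule out such an algorithm. \matmeans denotes the variant in which clients pay squared distances. The algorithms in Theorems~\ref{thm:main}--\ref{thm:cov} may be randomized, with success probability $2/3$. They may depend on the metric or set system, and may use unlimited time.

\begin{theorem}[Hardness for small rank]\label{thm:main}
There is an absolute constant $c>0$ with the following property. For all $\e\in(0,1/e)$, $k\ge k_0(\e)$ and $n\ge n_0(k,\e)$, there is an $n$-point metric space of clients and facilities on which every $(1+2/e-\e)$-approximation algorithm for \matmed makes at least $n^{c\e^5k}$ independence queries, in the worst case over matroids of rank at most $k$. The same holds for $(1+8/e-\e)$-approximations for \matmeans.
\end{theorem}

Together with~\cite{Ina}, this shows that the threshold for \matmed with $f(k)n^{O(1)}$ queries is exactly $1+2/e$. For any fixed smaller factor, trying all $O(n^k)$ solutions is optimal up to the constant in the exponent. A second construction handles ranks that are polynomial in $n$.

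\begin{theorem}[Hardness for large rank]\label{thm:exp}
For every $\e\in(0,1/e)$ there is $\theta>0$ such that, for infinitely many $n$, there is an $n$-point metric space of clients and facilities on which both tasks of Theorem~\ref{thm:main} need at least $2^{n^\theta}$ queries, when the rank is unrestricted.
\end{theorem}

\noindent\textbf{Maximum Coverage.}
Monotone submodular maximization over a matroid has a $(1-1/e)$-approximation~\cite{CCPV}. This factor is optimal if the function is an oracle and the matroid is explicit~\cite{NW}. It is also optimal if both are explicit and $\mathrm P\ne\mathrm{NP}$~\cite{Fei}. Our proofs show that hiding only the matroid suffices.

\begin{theorem}[Hardness for explicit coverage]\label{thm:cov}
The query bounds of Theorems~\ref{thm:main} and~\ref{thm:exp} hold, for the same ranges of parameters, for $(1-1/e+\e)$-approximate maximization of a fixed unweighted coverage function over a matroid. Here $n$ counts sets and elements together.
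\end{theorem}

\noindent\textbf{Succinct Matroids.}
Our oracles can be replaced by small circuits. The resulting computational problem is hard under the weakest possible assumption.

\begin{theorem}[Hardness for succinct matroids]\label{thm:wp}
Fix $\e\in(0,1/e)$. Suppose that distances are integers, and that the matroid is given by a Boolean circuit promised to decide independence. Then \matmed has a deterministic FPT $(1+2/e-\e)$-approximation if and only if $\mathrm{FPT}=\mathrm{W[P]}$.
\end{theorem}

These theorems need general matroids. They say nothing new about \kmed or partition matroids, which can be learned with polynomially many queries. We also do not determine the best factor for polynomially many queries and unrestricted rank.

\medskip\noindent\textbf{Roadmap:}
Section~\ref{sec:main} sets up the framework and proves Theorem~\ref{thm:main}. Section~\ref{sec:exp} proves Theorem~\ref{thm:exp}. Each also proves its half of Theorem~\ref{thm:cov}. Theorem~\ref{thm:wp} is proved in Appendix~\ref{sec:wp}.

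\subsection{Our Techniques}

A standard way to prove a matroid oracle lower bound is to make many candidate solutions dependent, and then secretly restore one. For approximation this is not enough: the matroid must also exclude every solution of comparable quality, including those that look like none of the candidates. So we build a set system in which there are no such solutions. It has $n^{\Omega(k)}$ nearly disjoint perfect covers, and any $k$ sets that cover noticeably more than a $1-1/e$ fraction contain a constant fraction of one of them.

We get this system by applying Feige's gadget~\cite{Fei} to a locally testable code, in place of a \textsc{Label Cover} instance. An exponent linear in $k$ requires a code of constant rate. For this we use symmetric polynomials, with one symbol for each of $k$ ways to fix a variable. The analysis follows the near-transitivity idea of Raz and Safra~\cite{RS}, which Chiesa, Manohar and Shinkar~\cite{CMS} applied to tensor codes. The clique-finding step comes from Gy\'arf\'as, Hubenko and Solymosi~\cite{GHS}.

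To lower the rank of all the perfect covers at once, we use the matroids of Balcan and Harvey~\cite{BH}. For large rank we switch to a direct product of a binary locally testable code. We decode it by conditioning, as in Feige and Kilian~\cite{FK}, and then pass from local to global structure, in the spirit of Dinur and Goldenberg~\cite{DG}. The use of list decoding to turn an oracle into a circuit is due to Dobzinski and Vondr\'ak~\cite{DV}.

\subsection{Related Work}

Krishnaswamy et al.~\cite{KKNSS} gave the first constant factor for \matmed, and Krishnaswamy, Li and Sandeep~\cite{KLS} obtained $7.081$ in polynomial time. For \kmed, NP-hardness below $1+2/e$ follows from Feige's theorem~\cite{GK,JMS}, and a recent preprint~\cite{OAI} gives a matching polynomial-time algorithm. The FPT hardness of~\cite{CGKLL} also holds under the Parameterized Inapproximability Hypothesis (see~\cite{KLM}), which follows from ETH~\cite{GLRSW}.

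Independence-oracle lower bounds are known for exact problems such as matroid parity~\cite{JK}, and for optimization over a matroid with a linear constraint~\cite{DKS}. Bounds on approximation factors are known for intersections of many matroids~\cite{Pack}. We are not aware of an earlier constant-factor oracle lower bound for \matmed, or for an explicit coverage function over one matroid.

\subsection{Preliminaries}\label{sec:prelim}

A \emph{set system} is a finite universe $C$ with a probability measure, together with an indexed family $\F$ of subsets of $C$. It is \emph{unweighted} if the measure is uniform. For $S\subseteq\F$, let $\cov(S)$ be the measure of the union of the sets in $S$.

We turn an unweighted system into a metric as in~\cite{GK,JMS}. The clients are $C$ and the facilities are $\F$. A client is at distance $1$ from the sets that contain it, and at distance $3$ from the other sets. Two distinct clients, or two distinct facilities, are at distance $2$. For nonempty $S$, the median and means costs are respectively
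\begin{equation}\label{eq:cost}
|C|\,\bigl(1+2(1-\cov(S))\bigr)\qquad\text{and}\qquad |C|\,\bigl(1+8(1-\cov(S))\bigr).
\end{equation}

\section{The Lower Bound}\label{sec:main}

\subsection{The Intuition}

We want the good solutions to fall into many well-separated clusters, one around each perfect cover. The matroid will forbid all clusters but possibly one. A query can be close to only a few clusters, so the algorithm has to examine them a few at a time. The following definition lists what we need.

\begin{definition}[Rigid system]\label{def:rigid}
Let $1\le b\le k$ be integers. A set system $(C,\F)$ is \emph{$(\e,k,b)$-rigid} with finite index set $\Y$ if there are subfamilies $O_Y\subseteq A_Y\subseteq\F$, for $Y\in\Y$, such that:
\begin{itemize}
\item (Completeness) $|O_Y|=k$ and $O_Y$ covers $C$, for all $Y$.
\item (Separation) $|A_Y\cap A_{Y'}|\le b^2/(12k)$ for all $Y\ne Y'$.
\item (Soundness) If $|S|\le k$ and $\cov(S)>1-1/e+\e$, then $|S\cap A_Y|>b$ for some $Y$.
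\end{itemize}
\end{definition}

In \S\ref{sec:matroid} we show that a rigid system forces $\Omega(|\Y|\,b/k)$ queries. In \S\ref{sec:test} and \S\ref{sec:poly} we construct one with $b=\Omega(k)$ and $|\Y|=n^{\Omega(k)}$.

\subsection{Hiding a Cover in a Matroid}\label{sec:matroid}

Fix a rigid system. Let $\Delta:=b^2/(12k)$ and $\tau:=\lceil 2k/b\rceil\le 3k/b$, so that $\tau\Delta\le b/4$. For $J\subseteq\Y$, define
\[
A(J):=\bigcup_{Y\in J}A_Y,\qquad \capa(J):=|A(J)|+\sum_{Y\in J}\bigl(b-|A_Y|\bigr).
\]
If $|J|<2\tau$ and $Y\notin J$, then separation gives
\begin{equation}\label{eq:marg}
\capa(J\cup\{Y\})-\capa(J)=b-|A_Y\cap A(J)|\ge b-2\tau\Delta\ge b/2 .
\end{equation}
Thus $\capa(J)\ge |J|\,b/2$ for $|J|\le2\tau$. In particular, $\capa(J)\ge k$ for $\tau\le|J|\le2\tau$.

Given a set $\Z\subseteq\Y$ of forbidden indices, call $S\subseteq\F$ independent in $M(\Z)$ if $|S|\le k$ and
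\begin{equation}\label{eq:indep}
|S\cap A(J)|\le\capa(J)\qquad\text{for all $J\subseteq\Z$ with $|J|\le\tau$.}
\end{equation}
This is the truncated construction of~\cite{BH}. We include a proof that it is a matroid.

\begin{claim}
$M(\Z)$ is a matroid of rank at most $k$.
\end{claim}
\begin{proof}
The empty set is independent, and independence is closed under subsets. Let $S,S'$ be independent with $|S|<|S'|$, so $|S|<k$. The slack
\[
\capa(J)-|S\cap A(J)|=|A(J)\setminus S|+\sum_{Y\in J}(b-|A_Y|)
\]
is an integer-valued submodular function of $J\subseteq\Z$. It is nonnegative for $|J|\le 2\tau$, and positive for $\tau\le|J|\le2\tau$.

Call $J$ \emph{tight} if $|J|<\tau$ and its slack is zero. By submodularity, the union of two tight sets has slack zero. It therefore has size below $\tau$, and is tight. Since $\emptyset$ is tight, some tight set $J^\star$ contains all the others. Now
\[
|S'\cap A(J^\star)|\le\capa(J^\star)=|S\cap A(J^\star)|,
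\]
so some $x\in S'\setminus S$ lies outside $A(J^\star)$. Adding $x$ affects no tight constraint, so $S\cup\{x\}$ is independent.
\end{proof}

For $|S|\le k$, let $\near(S):=\{Y\in\Y:|S\cap A_Y|>b/2\}$.

\begin{claim}\label{clm:props}
\begin{enumerate}
\item[(a)] Every independent set $S$ of $M(\Y)$ has $\cov(S)\le1-1/e+\e$.
\item[(b)] If $Y\notin\Z$, then $O_Y$ is independent in $M(\Z)$.
\item[(c)] Let $|S|\le k$. Then $|\near(S)|<2\tau$. Moreover, if $S$ violates~\eqref{eq:indep}, then it does so for some $J\subseteq\Z\cap\near(S)$.
\end{enumerate}
\end{claim}
\begin{proof}
For (a), taking $J=\{Y\}$ gives $|S\cap A_Y|\le b$ for all $Y$, and soundness applies. For (b), every $J$ in~\eqref{eq:indep} satisfies $|O_Y\cap A(J)|\le|J|\Delta\le|J|\,b/2\le\capa(J)$.

For (c), if $\near(S)$ had $2\tau$ members, inclusion-exclusion would give $|S|>\tau b-2\tau^2\Delta\ge\tau b/2\ge k$. Next, let $J$ be a minimal violated set and let $Y\in J$. By minimality and~\eqref{eq:marg},
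\[
|S\cap A_Y|\ge|S\cap A(J)|-|S\cap A(J\setminus\{Y\})|>\capa(J)-\capa(J\setminus\{Y\})\ge b/2. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:query}
Suppose an algorithm rejects $M(\Y)$ with probability at least $2/3$, and accepts each $M(\Y\setminus\{Y\})$ with probability at least $2/3$. Then it makes at least $|\Y|\,b/(18k)$ queries in the worst case.
\end{lemma}
\begin{proof}
Suppose it makes at most $\Lambda$ queries. We may assume that all of them have size at most $k$. Fix its random choices and run it on $M(\Y)$. By Claim~\ref{clm:props}(c), the run on $M(\Y\setminus\{Y\})$ is identical unless $Y\in\near(S)$ for a queried set $S$. This happens for at most $2\tau\Lambda$ indices $Y$. Averaging over the random choices and a uniform $Y$ gives $1/3\le2\tau\Lambda/|\Y|$. The bound follows from $\tau\le3k/b$.
\end{proof}

\subsection{Reduction to Agreement Testing}\label{sec:test}

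Fix $\e\in(0,1)$. Let $m$ be the power of two in $[4/\e,8/\e)$, and let $L:=m^2$.

\begin{definition}[Agreement test]
There are $k$ \emph{parts}. Part $i$ has a finite label set $\Sigma_i$, and $\Gamma$ is a finite set of answers. A \emph{test} is a distribution over tuples $((i_1,\pi_1),\dots,(i_m,\pi_m))$, where $\pi_j:\Sigma_{i_j}\to\Gamma$ and each $i_j$ is a uniformly distributed part. A labeling $(\sigma_i)_i$ is \emph{perfect} if the $m$ answers $\pi_j(\sigma_{i_j})$ are always equal.
\end{definition}

Let $\F:=\{(i,\sigma):\sigma\in\Sigma_i\}$. For $S\subseteq\F$, let $S_i$ be its set of labels in part $i$. Call $S$ \emph{light} if $|S|\le k$ and $|S_i|\le L$ for all $i$. Define
\[
\agr(S):=\frac1{m(m-1)}\sum_{j\ne j'}\E\,\bigl|\{(\sigma,\sigma')\in S_{i_j}\times S_{i_{j'}}:\pi_j(\sigma)=\pi_{j'}(\sigma')\}\bigr| .
\]

Following~\cite{Fei}, we make $\F$ into a set system. A random element of $C$ is an outcome of the test together with an independent random function $h:\Gamma\to[m]$. The values of $h$ are uniform and $km$-wise independent. The set $(i,\sigma)$ contains this element if $i_j=i$ and $h(\pi_j(\sigma))=j$ for some $j$.

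\begin{lemma}\label{lem:gadget}
The $k$ sets of a perfect labeling cover $C$. If $|S|\le k$ and $\cov(S)>1-1/e+\e$, then $S$ has a light subset $S^\circ$ with $\agr(S^\circ)>\e$.
\end{lemma}
\begin{proof}
If all the answers equal $\gamma$, then the set chosen in part $i_{h(\gamma)}$ contains the element. This proves the first statement.

For the second, obtain $S^\circ$ by emptying every part in which $S$ has more than $L$ labels. There are at most $k/L$ such parts, so $\cov(S)\le\cov(S^\circ)+m/L$.

Fix an outcome of the test. Let $t_\gamma$ be the number of positions $j$ with $\gamma\in\pi_j(S^\circ_{i_j})$. At most $km$ of these numbers are nonzero. So over the choice of $h$, the element is missed by $S^\circ$ with probability exactly $\prod_\gamma(1-t_\gamma/m)$. For integers $0\le t\le m$,
\[
0\le(1-1/m)^t-(1-t/m)\le \frac{t(t-1)}{2m^2}.
\]
All the factors lie in $[0,1]$, so replacing them one at a time gives
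\[
\prod_\gamma(1-t_\gamma/m)\ge(1-1/m)^{\sum_\gamma t_\gamma}-\frac1{2m^2}\sum_\gamma t_\gamma(t_\gamma-1).
\]
Over the test, $\E\sum_\gamma t_\gamma\le m$ and $\E\sum_\gamma t_\gamma(t_\gamma-1)\le m(m-1)\,\agr(S^\circ)$. Jensen's inequality and the bound $(1-1/m)^m\ge1/e-1/m$ yield
\[
1-\cov(S)\ge\frac1e-\frac1m-\frac mL-\frac{\agr(S^\circ)}2\ge\frac1e-\frac\e2-\frac{\agr(S^\circ)}2 .
\]
The left side is less than $1/e-\e$, so $\agr(S^\circ)>\e$.
\end{proof}

\subsection{Rigidity via Symmetric Polynomials}\label{sec:poly}

Let $k$ be sufficiently large in terms of $\e$, and set
\[
D:=\lfloor\e^4k/5000\rfloor,\qquad b:=\lfloor\e k/8\rfloor\ge\e k/9 .
\]
Let $q\ge k$ be a power of two, and fix $K\subseteq\GF_q$ of size $k$. Let $\Pol_j$ be the space of symmetric polynomials over $\GF_q$ in $j$ variables that have degree less than $D$ in each variable. The monomial symmetric polynomials form a basis, so $\dim\Pol_j=\binom{D+j-1}{j}$. Writing $Q:=|\Pol_{m-1}|$, we get
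\begin{equation}\label{eq:rate}
|\Pol_m|=Q^{(D+m-1)/m}\ge Q^{D/m}.
\end{equation}

The parts are the elements of $K$, and each has label set $\Pol_{m-1}$. The test picks $a_1,\dots,a_m\in K$ independently and uniformly. It sets $i_j=a_j$, and $\pi_j(g)$ is the value of $g$ at $(a_1,\dots,a_{j-1},a_{j+1},\dots,a_m)$. For $h$, we take a uniform univariate polynomial of degree less than $km$, followed by a fixed map $\GF_q\to[m]$ with fibers of equal size.

The resulting system is unweighted. Since $\dim\Pol_{m-1}\ge\binom{D+1}2\ge m(k+1)$ for large $k$,
\begin{equation}\label{eq:size}
|\F|=kQ,\qquad |C|=k^mq^{km}\le Q .
\end{equation}

\begin{lemma}\label{lem:poly}
This system is $(\e,k,b)$-rigid with index set $\Pol_m$, where
\[
O_f=A_f:=\{(a,f(a,\cdot)):a\in K\}.
\]
\end{lemma}

For the proof, say that $(a,g)$ and $(a',g')$ are \emph{adjacent} if $a\ne a'$ and $g(a',\cdot)=g'(a,\cdot)$ as polynomials in $m-2$ variables. We need two facts about this graph.

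\begin{claim}\label{clm:common}
The common neighbors of two distinct nonadjacent vertices lie in fewer than $D$ parts.
\end{claim}
\begin{proof}
Let $(c,g'')$ be adjacent to both $(a,g)$ and $(a',g')$. If $a=a'$, then $g\ne g'$, while $g(c,\cdot)=g''(a,\cdot)=g'(c,\cdot)$. If $a\ne a'$, then $g(a',\cdot)\ne g'(a,\cdot)$, while symmetry gives
\[
g(a',c,\cdot)=g''(a,a',\cdot)=g'(a,c,\cdot).
\]
In both cases, a nonzero polynomial that does not depend on the neighbor vanishes identically when its first variable is set to $c$. Its degree in that variable is less than $D$, so there are fewer than $D$ such values $c$.
\end{proof}

\begin{claim}\label{clm:clique}
Every clique with at least $D$ vertices is contained in some $A_f$.
\end{claim}
\begin{proof}
The vertices $(a,g_a)$ of the clique lie in distinct parts. Let $K_0$ consist of $D$ of these parts, with Lagrange basis $(\lambda_a)_{a\in K_0}$. Put
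\[
f(x_1,\dots,x_m):=\sum_{a\in K_0}\lambda_a(x_1)\,g_a(x_2,\dots,x_m).
\]
This polynomial has degree less than $D$ in each variable, and is symmetric in $x_2,\dots,x_m$. Adjacency gives $f(a,a',\cdot)=f(a',a,\cdot)$ for all $a,a'\in K_0$. By the degree bound, $f$ is also symmetric in $x_1,x_2$, so $f\in\Pol_m$.

Any other vertex $(c,g_c)$ of the clique satisfies $g_c(a,\cdot)=g_a(c,\cdot)=f(c,a,\cdot)$ for all $a\in K_0$. By the degree bound again, $g_c=f(c,\cdot)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
The labeling $O_f$ always answers $f(a_1,\dots,a_m)$, so completeness follows from Lemma~\ref{lem:gadget}. If $f\ne f'$, then $f(a,\cdot)=f'(a,\cdot)$ for fewer than $D$ values of $a$. Since $D\le\e^2k/972\le b^2/(12k)$, separation holds.

For soundness, by Lemma~\ref{lem:gadget} it suffices to consider a light $S$ with $\agr(S)>\e$. For our test,
\[
k^2\,\agr(S)=\sum_{(a,g),(a',g')\in S}\ \Pr_{z\in K^{m-2}}\bigl[g(a',z)=g'(a,z)\bigr].
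\]
Pairs with $a=a'$ contribute at most $Lk\le\e k^2/4$ in total. By the Schwartz--Zippel lemma, each other nonadjacent pair contributes at most $mD/k\le\e/4$. Hence $S$ spans more than $\e k^2/4$ edges. Repeatedly delete vertices of degree less than $\e k/4$. This leaves a nonempty induced subgraph $H$ with minimum degree at least $\e k/4$.

Let $s:=\lceil8/\e\rceil$, so that $sLD\le(9/\e)(64/\e^2)D\le\e k/8$. Consider a set $U$ of at most $s$ pairwise nonadjacent vertices of $H$. Call a neighbor of $u\in U$ in $H$ \emph{private} if it has no other neighbor in $U$. By Claim~\ref{clm:common} and lightness, each $u\in U$ has at least
\[
\e k/4-(s-1)LD>\e k/8
\]
private neighbors. These sets are disjoint and $H$ has at most $k$ vertices, so $|U|=s$ is impossible.

We may therefore take $U$ to be a largest set of pairwise nonadjacent vertices of $H$. Fix $u\in U$. Its private neighbors form a clique, since otherwise we could enlarge $U$ by replacing $u$ with two of them. This clique has more than $b\ge D$ vertices. Claim~\ref{clm:clique} now gives an $f$ with $|S\cap A_f|>b$.
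\end{proof}

\subsection{Putting it all together}\label{sec:together}

We prove Theorem~\ref{thm:main} and the first half of Theorem~\ref{thm:cov}. Apply Lemma~\ref{lem:poly} with $\e':=\e/10$ in place of $\e$. Given a large $n$, choose the largest power of two $q\ge k$ for which $Q^2\le n$. Doubling $q$ at most squares $Q$, so $n<Q^4$. By~\eqref{eq:size}, $|C|+|\F|\le Q^2\le n$. We add empty sets to reach exactly $n$, which preserves rigidity.

In $M(\Y\setminus\{Y\})$, some independent set has coverage $1$ and cost $|C|$, by Claim~\ref{clm:props}(b). In $M(\Y)$, every independent set has coverage at most $1-1/e+\e'$, by Claim~\ref{clm:props}(a). By~\eqref{eq:cost}, its median cost exceeds $(1+2/e-\e)|C|$ and its means cost exceeds $(1+8/e-\e)|C|$.

So for each of the three problems, evaluating the output of an approximation algorithm distinguishes the two cases. By Lemma~\ref{lem:query} and~\eqref{eq:rate}, the number of queries is at least
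\[
\frac{\e'}{162}\,Q^{D/m}\ \ge\ \frac{\e'}{162}\,n^{D/(4m)} .
\]
Since $D/m=\Omega(\e^5k)$, this is at least $n^{c\e^5k}$ for a suitable absolute constant $c$ and all large $n$. \qed

\section{Exponential Hardness for Large Rank}\label{sec:exp}

The labels in \S\ref{sec:poly} are long, so $n$ is at least exponential in $k$. We now build a rigid system with labels of constant size. Decoding will only be approximate, which is why Definition~\ref{def:rigid} allows $A_Y$ to be larger than $O_Y$. We start from the following codes.

\begin{theorem}[\cite{DELLM,PK}]\label{thm:ltc}
There are constants $w\in\mathbb N$ and $R,\delta,\kappa\in(0,1]$ such that, for infinitely many $N$, there is a linear code $\Y\subseteq\{0,1\}^N$ with the following properties. It is defined by $O(N)$ parity checks, each on at most $w$ coordinates. It has at least $2^{RN}$ words and minimum distance at least $\delta N$. Every word at Hamming distance $xN$ from $\Y$ violates at least a $\kappa x$ fraction of the checks.
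\end{theorem}

\subsection{The Test}

Fix $\e,m,L$ as in \S\ref{sec:test}, and put $\rho:=\e/L^2$. We choose the following constants in order. None depends on $N$.
\begin{itemize}
\item $\eta\in(0,\delta/8]$, with binary entropy at most $\delta/32$ nats.
\item An integer $B\ge8w/\eta$.
\item $\xi>0$, with $2\xi+(B+1)\xi/\kappa\le\eta/4$.
\item An integer $r$, with $2/\sqrt{\rho r}\le\xi\rho/8$.
\item An integer $t\ge8r/\eta$, sufficiently large in terms of all the above.
\end{itemize}

A \emph{row} consists of a parity check and $B-w$ further coordinates from $[N]$. We write it as a sequence of $B$ coordinates. Its first $w$ places list the coordinates of the check, padded in a fixed way if necessary. A \emph{table} $T$ is a sequence of $t$ rows. The parts are all the tables, so $N\le k\le N^{O(1)}$.

A label of $T$ is a $t\times B$ array of bits that satisfies the check of every row. For a word $z\in\{0,1\}^N$, let $z[T]$ be the array of its bits at the coordinates in $T$. For $Y\in\Y$, define
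\[
O_Y:=\{(T,Y[T])\}_T,\qquad A_Y:=\{(T,\sigma)\in\F:\text{$\sigma$ and $Y[T]$ differ in at most $\eta Bt$ cells}\}.
\]

A \emph{probe} $P$ of length $\ell$ is a sequence of $\ell$ cells in distinct rows. Write $T[P]$ and $\sigma[P]$ for the entries in these cells. Tables and probes are uniform and independent unless we condition on something. Thus $T[P]$ has law $\nu^\ell$, where $\nu$ is the law of a random entry of a random row.

The test draws $u\sim\nu^r$. It then draws $m$ independent pairs $(T_j,P_j)$ conditioned on $T_j[P_j]=u$, and sets $i_j=T_j$ and $\pi_j(\sigma)=\sigma[P_j]$. Each $T_j$ is uniform. We let $h:\{0,1\}^r\to[m]$ be a uniformly random function. The resulting set system has size $N^{O(1)}$.

\begin{lemma}\label{lem:exp}
For large $N$, this system is $(\e,k,b)$-rigid with index set $\Y$ and $b=\lfloor\rho^4k/2^{15}\rfloor$.
\end{lemma}

Completeness holds because each $O_Y$ is a perfect labeling. For separation, say that $T$ \emph{confuses} distinct codewords $Y,Y'$ if $Y[T]$ and $Y'[T]$ differ in at most $2\eta Bt\le\delta Bt/4$ cells. Only such tables contribute to $A_Y\cap A_{Y'}$. After fixing up to $2r$ rows, a table still has at least $Bt/2$ independent uniform coordinates. The two codewords differ on each with probability at least $\delta$. So a Chernoff bound gives
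\begin{equation}\label{eq:confuse}
\Pr[\,T\text{ confuses }Y,Y'\mid\text{any at most $2r$ rows}\,]\le e^{-\delta Bt/16}.
\end{equation}
By the choice of $\eta$, each table has at most $e^{\delta Bt/32}$ labels in $A_Y$. Hence $|A_Y\cap A_{Y'}|\le ke^{-\delta Bt/32}\le b^2/(12k)$, as $t$ is large. It remains to prove soundness.

\subsection{Soundness}

By Lemma~\ref{lem:gadget}, it suffices to consider a light $S$ with $\agr(S)>\e$. The pairs $(T_j,P_j)$ are independent given $u$. So $\agr(S)=\E_u\sum_\gamma p_S(u,\gamma)^2$, where
\[
p_S(u,\gamma):=\E\bigl[\,|\{\sigma\in S_T:\sigma[P]=\gamma\}|\ \bigm|\ T[P]=u\bigr].
\]
Split $S$ into $L$ sets, each with at most one label per table. By the triangle inequality, one of them has agreement at least $\e/L^2=\rho$. We keep only this set, and write $\sigma_T$ for the label of $T$ when it has one. Any event that mentions $\sigma_T$ includes the requirement that $T$ has a label.

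For $0\le\ell\le r$, $u\in[N]^\ell$ and $\gamma\in\{0,1\}^\ell$, define
\[
p(u,\gamma):=\Pr\bigl[\sigma_T[P]=\gamma\bigm|T[P]=u\bigr],\qquad c_\ell:=\E_{u\sim\nu^\ell}\sum_\gamma p(u,\gamma)^2 .
\]
Then $c_0\le1$ and $c_r\ge\rho$. For $\ell<r$, we measure the uncertainty in the next bit by
\[
e_\ell:=\E_{u\sim\nu^\ell,\,v\sim\nu}\sum_\gamma p(uv,\gamma0)\,p(uv,\gamma1).
\]

\begin{claim}\label{clm:level}
Some $\ell<r$ has $c_\ell\ge\rho/2$ and $e_\ell\le1/r$.
\end{claim}
\begin{proof}
Fix $\ell<r$, $u$ and $\gamma$. Condition on $T[P]=u$, and let $X$ be the indicator of $\sigma_T[P]=\gamma$. Given $P$, the $t-\ell$ rows that it does not touch are independent and uniform. So, for untouched rows $a$, the variables
\[
X_a:=\E[X\mid P,\text{ row }a]-\E[X\mid P]
\]
are mutually orthogonal projections of $X$. It follows that $\sum_a\E[X_a^2\mid P]\le\E[X\mid P]$.

Pick a uniform cell in a uniform untouched row $a$, and let $v$ be its entry. Then $v$ has law $\nu$ and is independent of $P$. Therefore
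\[
p(uv,\gamma0)+p(uv,\gamma1)-p(u,\gamma)=\E[X_a\mid v].
\]
The right side has mean zero. By Jensen's inequality, its second moment is at most $p(u,\gamma)/(t-r)$. Summing over $\gamma$ and averaging over $u$ gives
\[
c_{\ell+1}+2e_\ell\le c_\ell+\frac1{t-r}.
\]
As $t$ is large, $r/(t-r)\le\rho/2$. Telescoping shows that every $c_\ell$ is at least $\rho/2$, and that $\sum_{\ell<r}e_\ell\le1$.
\end{proof}

Fix this $\ell$. From now on, all probes have length $\ell$. We first decode separately for each $u$.

\begin{claim}\label{clm:lists}
There are lists $\Li(u)\subseteq\Y$, for $u\in[N]^\ell$, of size at most $4/\rho$, such that:
\begin{enumerate}
\item[(a)] $\Pr[(T,\sigma_T)\in A_Y\mid T[P]=u]\ge\rho/8$ for every $Y\in\Li(u)$.
\item[(b)] With probability at least $\rho/16$, we have $(T,\sigma_T)\in A_Y$ for some $Y\in\Li(T[P])$.
\end{enumerate}
\end{claim}
\begin{proof}
Give the pair $(u,\gamma)$ mass $\nu^\ell(u)\,p(u,\gamma)$, and call it \emph{heavy} if $p(u,\gamma)\ge\rho/4$. Each $u$ is in at most $4/\rho$ heavy pairs. Since $c_\ell\ge\rho/2$, the heavy pairs have total mass at least $\rho/4$. Let
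\[
\err(u,\gamma):=\E_{v\sim\nu}\min\{p(uv,\gamma0),\,p(uv,\gamma1)\}.
\]
The minimum is at most the geometric mean, so Cauchy--Schwarz gives
\[
\E_u\sum_{\gamma:\,(u,\gamma)\text{ heavy}}\err(u,\gamma)\le\sqrt{4e_\ell/\rho}\le\xi\rho/8 .
\]
Call a heavy pair \emph{good} if $\err(u,\gamma)\le\xi\,p(u,\gamma)$. The good pairs then have mass at least $\rho/8$.

Fix a good pair. Let $z\in\{0,1\}^N$ be the word whose bit $z_v$ maximizes $p(uv,\gamma z_v)$. Let $\mathcal D$ be the law of $(T,P)$ conditioned on $T[P]=u$ and $\sigma_T[P]=\gamma$. It has two properties.
\begin{enumerate}
\item[(i)] The arrays $\sigma_T$ and $z[T]$ differ at a random cell of a random untouched row with probability $\err(u,\gamma)/p(u,\gamma)\le\xi$.
\item[(ii)] For any function $\psi$ from rows to $[0,1]$, the expected average of $\psi$ over the untouched rows is within $\xi$ of its mean on a uniform row.
\end{enumerate}
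To see (ii), note that given only $T[P]=u$, this average has the correct mean and variance at most $1/(t-r)$. Conditioning on a further event of probability at least $\rho/4$ moves its mean by at most $\sqrt{4/(\rho(t-r))}$. This is at most $\xi$, as $t$ is large.

If $z$ violates the check of a row, then $\sigma_T$ and $z[T]$ differ somewhere in that row. So by (i) and (ii), $z$ violates at most a $(B+1)\xi$ fraction of the checks. Theorem~\ref{thm:ltc} gives a codeword $Y=Y_{u,\gamma}$ at relative distance at most $(B+1)\xi/\kappa$ from $z$. The coordinates where $z$ and $Y$ differ thus have $\nu$-measure at most $(B+1)\xi/\kappa+w/B$.

Using (i) and (ii) again, the expected fraction of cells in which $\sigma_T$ and $Y[T]$ differ under $\mathcal D$ is at most
\[
\frac rt+\xi+\Bigl(\frac{(B+1)\xi}\kappa+\frac wB+\xi\Bigr)\le\frac\eta2 .
\]
By Markov's inequality, $(T,\sigma_T)\in A_Y$ with probability at least $1/2$ under $\mathcal D$. Both statements follow with $\Li(u):=\{Y_{u,\gamma}:(u,\gamma)\text{ is good}\}$.
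\end{proof}

We now show that one codeword appears in many lists. Draw a table $T$ and two independent probes $P,P'$. By Cauchy--Schwarz, the event in Claim~\ref{clm:lists}(b) holds for both probes with probability at least $\rho^2/256$. When it does, either the two lists intersect, or $T$ confuses a member of one with a member of the other.

The probes share a row with probability at most $r^2/t$. Given that they do not, $u=T[P]$ and $u'=T[P']$ are independent with law $\nu^\ell$. The two lists are determined by the probes and at most $2r$ rows. So by~\eqref{eq:confuse}, and since $t$ is large,
\[
\Pr_{u,u'\sim\nu^\ell}[\Li(u)\cap\Li(u')\ne\emptyset]\ge\frac{\rho^2}{256}-\frac{r^2}t-\frac{16}{\rho^2}e^{-\delta Bt/16}\ge\frac{\rho^2}{512}.
\]
Fix a $u'$ for which this probability is at least $\rho^2/512$. Some $Y\in\Li(u')$ then lies in $\Li(u)$ with probability at least $\rho^3/2^{11}$. By Claim~\ref{clm:lists}(a),
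\[
\Pr_T[(T,\sigma_T)\in A_Y]\ge\rho^4/2^{14}.
\]
Hence $|S\cap A_Y|>b$, which completes the proof of Lemma~\ref{lem:exp}. \qed

\begin{proof}[Proof of Theorem~\ref{thm:exp} and the second half of Theorem~\ref{thm:cov}]
Apply Lemma~\ref{lem:exp} with $\e':=\e/20$. To remove the weights, replace each element of measure $\mu$ by $\lceil\mu|C|/\e'\rceil$ copies. A set of measure $x$ becomes a fraction at least $x/(1+\e')\ge x-\e'$ of the new universe. So the new system is unweighted and $(\e/10,k,b)$-rigid. Its size satisfies $N\le n\le N^a$ for a constant $a=a(\e)$.

As in \S\ref{sec:together}, each approximation algorithm gives a distinguisher for Lemma~\ref{lem:query}. It therefore makes at least $2^{RN}b/(18k)$ queries. For large $N$, this exceeds $2^{n^\theta}$ with $\theta=1/(2a)$.
\end{proof}

\appendix
\section{Extension to Succinct Matroids}\label{sec:wp}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
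Consider the question whether some independent set contains given facilities and has cost at most a given bound. It lies in $\mathrm{W[P]}$, since a witness has $O(k\log n)$ bits and can be checked in polynomial time. If $\mathrm{FPT}=\mathrm{W[P]}$, then binary search and self-reduction find an optimal solution in FPT time.

For the converse, we reduce from the following $\mathrm{W[P]}$-complete problem~\cite{FG}. Given a circuit $\Phi$ with $N$ inputs and a parameter $\ell$, decide whether $\Phi$ accepts a string with exactly $\ell$ ones.

Use the system of \S\ref{sec:poly} with a positive rational error parameter at most $\e/10$. Choose $k=O_\e(\ell)$ large enough that Lemma~\ref{lem:poly} applies and $D/m\ge\ell$. Let $q\ge k$ be the smallest power of two with $Q\ge N$. Then $Q\le(2k)^{\dim\Pol_{m-1}}N$, so by~\eqref{eq:size} the metric can be built in FPT time.

By~\eqref{eq:rate}, the coefficient vector of $f\in\Pol_m$ has at least $\ell\lceil\log_2N\rceil$ bits. Call $f$ a \emph{witness} if its first $\ell\lceil\log_2N\rceil$ bits name $\ell$ distinct inputs, and $\Phi$ accepts the string with ones exactly there. Let $\Z$ be the set of non-witnesses.

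If $\Phi$ has a solution, then some $f$ is a witness, and $O_f$ is independent in $M(\Z)$ by Claim~\ref{clm:props}(b). Otherwise $\Z=\Pol_m$, and Claim~\ref{clm:props}(a) applies. As in \S\ref{sec:together}, a $(1+2/e-\e)$-approximation distinguishes these cases.

It remains to test independence in $M(\Z)$. Reject $S$ if $|S|>k$. Otherwise, each $f\in\near(S)$ has more than $b/2\ge D$ members of $A_f$ in $S$, and any $D$ of them determine $f$ by interpolation. So we can compute $\near(S)$ by trying all $D$-subsets of $S$. We then evaluate $\Phi$ to find $\Z\cap\near(S)$, and check~\eqref{eq:indep} on its subsets. By Claim~\ref{clm:props}(c), this decides independence. The test runs in FPT time, so a circuit for it can be constructed in FPT time.
\end{proof}

\end{document}
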